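\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Travel Cost of a Small Tracking Margin in Elliptic Coordinates: Order-Optimal Bounds for Deterministic Binocular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far two vehicles must travel to hold a non-collinear planar formation with a drifting target. Chang et al.\ measure the formation error in elliptic coordinates and bound it by a margin proportional to the drift. We ask whether a small margin $r$ can be held with a travel distance comparable to that of a pair that knows the target's path in advance. No deterministic controller can do so, however slow the target is. If the controller is allowed the margin $r+\delta$ with $0<\delta\le r$, the optimal ratio of the two travel distances is $1+\sqrt{r^m/\delta}$, up to factors that depend only on the desired formation. Here $m=3$, except for two mirror-image formations, the zeros of a Schwarzian derivative, where $m=4$. For errors measured by distances, $m=1$ provided the angle at the target is not a right angle. The upper bound is attained by a controller with memory, which extends the Steiner point method to the nonconvex constraints created by the free rotation of the formation.
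\end{abstract}

\section{Introduction}

This paper determines, up to constant factors, the trade-off between accuracy and vehicle motion in binocular target tracking with a small error margin. Two vehicles must form a prescribed triangle with a moving target. The orientation of the triangle is free, and the cost is the distance that the vehicles travel.

Guarantees for a drifting target usually take the form of an error margin proportional to the target's speed. Shames et al.\ \cite{shames} give such a margin for one vehicle that circles the target. Chang et al.\ \cite{chang} state one for a pair of vehicles, with the error written in the elliptic coordinates whose foci are the vehicles. In their model the measurements determine the target's relative position, so high gain can make the margin as small as desired. A limit on improving their guarantee must therefore account for motion. On a long straight path all pairs that keep the formation travel at least about as far as the target, whereas on a confined path a well-placed pair may hardly move. Accordingly, we compare a controller, path by path, with a \emph{clairvoyant} pair that knows the whole path.

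Such comparisons are the subject of competitive analysis. With $n$ states, the optimal deterministic ratio is $2n-1$ \cite{bls}. Applied to a grid of spacing $\delta$ in the four-dimensional space of placements, this gives only a bound of order $\delta^{-4}$, even for a confined target. Convex constraints, introduced in \cite{fl}, behave much better. Algorithms based on the Steiner point have a ratio linear in the dimension \cite{nested,aggt,sellke}, which is optimal \cite{christianson}. Without convexity the ratio can be very large. It is exponential in the size of finite constraint sets, see \cite{ct}, and unbounded for two servers chasing convex sets in the plane \cite{brs}. Our constraints are nonconvex, because the placements that meet the margin form a solid torus around the target.

We make two contributions. First, we construct a slow target that forces every deterministic controller with margin $r+\delta$ to travel at least a constant times $1+\sqrt{r^m/\delta}$ as far as a clairvoyant pair with margin $r$. The exponent $m$ records the order at which the error coordinates stop mapping circles to circles. The target leaves a central point in the direction that the pair covers worst, as in the lower bound for sensor handovers in \cite{egl}, and we average over comparison strategies in the usual way \cite{bls}. Second, we give a controller that matches this bound. It builds on Sellke's functional Steiner point \cite{sellke}, from which we take the movement estimate. The new ingredient is a tilt of the averaging ball, which makes the Steiner point nearly feasible despite the nonconvexity.

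\section{Preliminary and problem statement}

\subsection{Binocular target tracking}

We identify the plane with $\mathbb C$. The vehicles obey $\dot p_j=u_j$, $j\in\{1,2\}$, and the target position $z$ satisfies
\begin{equation}
|z(t)-z(t')|\le\varepsilon|t-t'|
\label{drift}
\end{equation}
for a known $\varepsilon>0$. Write $o=(p_1+p_2)/2$ and $(p_2-p_1)/2=c\,\E^{\I\theta}$ with $c>0$. The elliptic coordinates $\xi\ge0$ and $\eta\in[0,2\pi)$ of the target are given by
\begin{equation}
\zeta:=\frac{z-o}{c\,\E^{\I\theta}}=\cosh(\xi+\I\eta).
\label{zeta}
\end{equation}

As in \cite{chang}, the pair measures $p_2-p_1$, the ranges $d_j=|z-p_j|$, and the side of the baseline on which the target lies. These data determine $z-o$. By integrating its own inputs, the pair thus knows the target's past path.

A \emph{controller} is any deterministic rule that assigns to each target path an absolutely continuous motion of the pair, such that the motion up to time $t$ depends only on the path up to time $t$. A controller \emph{with preview} $T_p<\infty$ may use the path up to time $t+T_p$.

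\subsection{Formation errors and their order}

The desired formation is a pair $(\zeta^*,c^*)$ with $\im\zeta^*\ne0$ and $c^*>0$. The error used in \cite{chang} is
\begin{equation}
e=\big(2(c^2-(c^*)^2),\ \eta-\eta^*,\ \xi-\xi^*\big)^T.
\label{elliptic}
\end{equation}
To compare it with other choices, we allow any $e=e(\zeta,c)\in\mathbb R^3$ with the following property, which (\ref{elliptic}) has. The norm $\|e\|$ is Euclidean, and we set $\|e\|=\infty$ where $e$ is undefined.

\noindent\textbf{Assumption 1:} The error $e$ is smooth near $(\zeta^*,c^*)$ and vanishes there with an invertible Jacobian. Outside each neighborhood of that point, $\|e\|$ is bounded away from zero.

Put $w=\zeta-\zeta^*$. We call $e$ \emph{conformal} if, near the desired formation, $e=(e_1(c),\im g(w),\re g(w))^T$ for a holomorphic function $g(w)=g_1w+g_2w^2+\cdots$. In that case $g_1\ne0$, and we put $\lambda=g_2/g_1$.

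\noindent\textbf{Definition 1.} Let $E$ be the real $3\times2$ Jacobian of $e$ with respect to $\zeta$ at the desired formation. The error has \emph{order} $m=1$ if $E^TE$ is not a multiple of the identity. A conformal error has order $m\ge3$ if
\begin{equation}
(1-\lambda w)g(w)=g_1w+\beta w^m+O(w^{m+1}),\quad\beta\ne0.
\label{order}
\end{equation}
It has order $m=\infty$ if $(1-\lambda w)g(w)=g_1w$, that is, if $g$ is a M\"obius map. We then read $r^m$ as $0$.

\noindent\textbf{Remark 1.} The choice of $\lambda$ cancels the quadratic term in (\ref{order}), so every conformal error has an order. Errors that are neither conformal nor of order one are not treated here.

\subsection{Problem statement}

The travel distance up to time $T$ is
\begin{equation*}
J(T)=\int_0^T\big(|u_1|+|u_2|\big)\,dt.
\end{equation*}
For a given target path and margin $r>0$, let $J^*(T)$ be the infimum of $J(T)$ over all motions with $\|e\|\le r$ on $[0,T]$. These motions may depend on the whole path and may choose their initial placement.

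\noindent\textbf{Problem 1 (Tracking with least travel).} The pair starts with $e(0)=0$. A controller \emph{achieves the ratio $R\ge0$ with slack $\delta\ge0$} if, for every path satisfying (\ref{drift}),
\begin{equation}
\begin{gathered}
\limsup_{t\to\infty}\|e(t)\|\le r+\delta,\\
\sup_{T\ge0}\big(J(T)-RJ^*(T)\big)<\infty.
\end{gathered}
\label{goal}
\end{equation}
Determine the infimum $R^*(r,\delta)$ of the achievable ratios.

\section{Binocular Tracking with Least Travel}

In this section $e$ satisfies Assumption 1 and has order $m$. We show that $R^*(r,\delta)$ is comparable to
\begin{equation}
\Gamma=1+\sqrt{r^m/\delta},\qquad 0<\delta\le r\le r_0.
\label{Gamma}
\end{equation}
All constants, including the small number $r_0$, depend only on the function $e$. In particular, they do not depend on $r$, $\delta$ or $\varepsilon$. The value of $C$ may change from line to line.

\subsection{Geometry of the margin}

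Let $\gamma=c-c^*$. If $m=1$, put $\nu=0$. For a conformal error, put
\begin{equation}
\sigma=r^2-e_1(c)^2,\quad D=|g_1|^2-\sigma|\lambda|^2,\quad \nu=-\frac{\sigma\bar\lambda}{D}.
\label{nu}
\end{equation}
In both cases $\nu$ is a smooth function of $(\gamma,r)$ near the origin, and $\nu=O(\gamma^2+r^2)$. The \emph{aim point} of the pair is
\begin{equation*}
a=o+c\,\E^{\I\theta}(\zeta^*+\nu).
\end{equation*}

We describe a placement by $x=(\theta,a,\gamma)\in\mathbb R^4$, with $\theta$ lifted continuously to $\mathbb R$, and we write $x_\perp=(a,\gamma)$. The vehicles are at $a-c\,\E^{\I\theta}(\zeta^*+\nu\pm1)$. For small $|\gamma|$, the Jacobian of $x\mapsto(p_1,p_2)$ and its inverse are bounded. Hence the travel distance and the Euclidean length of the curve $x(t)$ agree up to a constant factor.

The state relative to the target is
\begin{equation*}
v(x,z)=(y,\gamma)\in\mathbb C\times\mathbb R,\qquad y=\E^{-\I\theta}(z-a).
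\end{equation*}
Since $w=\nu+y/c$, the error is a function of $v$ for each $r$. Define the \emph{margin set} $\Omega=\{v:\|e\|\le r\}$.

By the inverse function theorem, $v\mapsto e$ is bi-Lipschitz on a fixed ball $U$ about the origin, uniformly in $r\le r_0$. Its image contains a fixed ball $\|e\|\le r_1$. By Assumption 1 we may take $r_1$ so small that $\|e\|\le r_1$ occurs only in the interior of $U$, and we take $r_0<r_1/4$. Since $e=O(r^2)$ at $v=0$, there is a constant $C_0\ge1$ with
\begin{equation}
\{|v|\le r/C_0\}\subset\Omega\subset\{|v|\le C_0r\}
\label{balls}
\end{equation}
and, for $v\in U$,
\begin{equation}
C_0^{-1}(\|e\|-r)_+\le\dist(v,\Omega)\le C_0(\|e\|-r)_+.
\label{dist}
\end{equation}

A \emph{horizontal disc} is a set $\{|y-y_0|\le\rho\}\times\{\gamma_0\}$. It is a disc of target positions as seen from a pair at rest.

\noindent\textbf{Lemma 1.} There are a constant $\mu>0$ and a smooth positive function $\omega(v,r)$, defined near the origin, such that $F=\omega\cdot(\|e\|^2-r^2)$ has the following properties for $0<r\le r_0$.

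(a) The set $\Omega=\{F\le0\}$ is convex, and $|\nabla_vF|\le C(|v|+r)$.

(b) For each $z$, the function
\begin{equation*}
x\mapsto F(v(x,z),r)-\mu|x_\perp|^2+Cr^{m+1}\theta^2
\end{equation*}
is convex on the cylinder $|z-a|^2+\gamma^2\le C_0^2r^2$.

(c) Suppose $m<\infty$, and let $(y_0,\rho,\gamma_0)$ describe a horizontal disc of largest radius in $\Omega$. For every $h>0$, the set of angles $\psi\in[0,2\pi)$ with $F(y_0+\rho\E^{\I\psi},\gamma_0,r)\ge-h$ has measure at most $C\sqrt{h/r^{m+1}}$.

The lemma is established in Proofs A and B of the Appendix. Part (b) says that rotation is the only source of nonconvexity, and it leads to the upper bound. Part (c) says that $\Omega$ is tight around its largest disc in only a few directions, and it leads to the lower bound.

\subsection{Tracking control law}
\label{law}

Fix a small constant $\kappa\in(0,1]$. The sampling period and the length budget are
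\begin{equation}
\tau=\kappa\delta/\varepsilon,\qquad s=\kappa/\Gamma.
\label{parameters}
\end{equation}
Let $z_k=z(k\tau)$ and $X_k=\{x:v(x,z_k)\in\Omega\}$.

The samples are divided into \emph{stages}, the first of which begins at index $0$. Suppose the current stage began at index $j$. A \emph{chain up to $k$} is a sequence $x_j,\dots,x_k$ such that
\begin{equation*}
x_l\in X_l,\quad \theta_j\in[0,2\pi],\quad \ell:=\sum_{l=j}^{k-1}|x_{l+1}-x_l|\le s.
\end{equation*}
Thus a chain is a cheap way in which a clairvoyant pair could have served the stage so far. If there is no chain up to $k$, a new stage begins at $j=k$. After this update, the chains up to $k$ form a nonempty compact set.

Let $Q\subset\mathbb R^4$ be the unit ball centered at $(2,0,0,0)$, where the first coordinate corresponds to $\theta$. Every $q=(q_\theta,q_\perp)\in Q$ satisfies
\begin{equation}
q_\theta\ge1,\qquad|q_\perp|\le1,\qquad|q|\le3.
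\label{tilt}
\end{equation}
With the minimum taken over all chains up to $k$, define
\begin{equation}
\begin{gathered}
W_k(q)=\min\,(3\ell+q\cdot x_k),\\
\bar x_k=\frac1{|Q|}\int_Q\nabla W_k(q)\,dq.
\end{gathered}
\label{steiner}
\end{equation}
The function $W_k$ is concave and Lipschitz, so it is differentiable almost everywhere. At a point $q$ of differentiability, every minimizing chain ends at $\nabla W_k(q)$.

During $[k\tau,(k+1)\tau]$ the pair moves from $\bar x_{k-1}$ to $\bar x_k$, along the path on which $\theta$ and $v(x,z_k)$ are affine in time. Here $\bar x_{-1}$ is the initial placement, with $\theta\in[0,2\pi]$.

\noindent\textbf{Remark 2.} The functional Steiner point of \cite{sellke} averages over a ball centered at the origin. Here that would mix placements of very different orientations, whose mean need not meet the margin. With the ball $Q$, every $q$ favors small $\theta$. Two minimizers can then differ in $\theta$ by much more than $s$ only if they also differ in $x_\perp$, where the constraint is strongly convex.

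\subsection{Accuracy and travel of the control law}

\noindent\textbf{Theorem 1.} Let $e$ satisfy Assumption 1 and have order $m$. There are $r_0,\kappa,C>0$ such that, for all $0<\delta\le r\le r_0$, all $\varepsilon>0$ and every path satisfying (\ref{drift}), the controller of Subsection \ref{law} started from $e(0)=0$ gives
\begin{equation*}
\|e(T)\|\le r+\delta,\qquad J(T)\le C\,\Gamma J^*(T)+C
\end{equation*}
for all $T\ge0$. The vehicle speeds are at most $C\varepsilon/\delta$.

\noindent\textbf{Proof.} We bound the error first and the travel afterwards.

$\bullet$ \textit{Step 1:} error of the points $\bar x_k$

Let $q,q'\in Q$ be points of differentiability of $W_k$. Take minimizing chains for them, with lengths $\ell,\ell'$ and end points $x,x'$, labeled so that $\theta\ge\theta'$. Minimality at $q$ gives
\begin{equation*}
q\cdot(x-x')\le3(\ell'-\ell)\le3s.
\end{equation*}
By (\ref{tilt}), it follows that
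\begin{equation}
|\theta-\theta'|\le3s+|x_\perp-x'_\perp|.
\label{cone}
\end{equation}
Regard $x=\nabla W_k(q)$ as a random point, with $q$ uniform in $Q$. Its mean is $\bar x_k$. Squaring (\ref{cone}) and averaging over independent $q,q'$ yields
\begin{equation}
\Var\theta\le9s^2+2\Var x_\perp,
\label{variance}
\end{equation}
where $\Var$ is the mean squared distance from the mean.

Almost surely $x\in X_k$. So $F(v(x,z_k),r)\le0$, and by (\ref{balls}) the point $x$ lies in the cylinder of Lemma 1(b). Jensen's inequality and (\ref{variance}) give
\begin{equation*}
\begin{split}
F(v(\bar x_k,z_k),r)&\le-\mu\Var x_\perp+Cr^{m+1}\Var\theta\\
&\le9Cr^{m+1}s^2,
\end{split}
\end{equation*}
once $r_0$ is so small that $2Cr^{m+1}\le\mu$. By (\ref{parameters}), $r^ms^2\le\kappa^2\delta$. Hence $\|e\|^2-r^2\le C\kappa^2r\delta$ at this placement, and (\ref{dist}) gives
\begin{equation}
\dist(v(\bar x_k,z_k),\Omega)\le C\kappa^2\delta.
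\label{sample}
\end{equation}

$\bullet$ \textit{Step 2:} error between samples

The target moves at most $\kappa\delta$ in one period, and $v$ is $1$-Lipschitz in $z$. Thus $v(\bar x_{k-1},z_k)$ and $v(\bar x_k,z_k)$ both lie within $C\kappa^2\delta+\kappa\delta$ of $\Omega$. For $k=0$ this uses $e(0)=0$. Since $\Omega$ is convex, the same bound holds on the segment between them. Replacing $z_k$ by $z(t)$ adds at most $\kappa\delta$. By (\ref{dist}),
\begin{equation*}
\|e(t)\|\le r+C_0(C\kappa^2+2\kappa)\delta.
\end{equation*}
We now fix $\kappa$ so that the right side is at most $r+\delta$.

$\bullet$ \textit{Step 3:} travel during one stage

Let $k$ and $k+1$ belong to a stage that began at $j$. Deleting the last point of a chain up to $k+1$ leaves a chain up to $k$. This does not increase $3\ell+q\cdot x$, because $|q|\le3$. Therefore $W_{k+1}\ge W_k$ on $Q$. As in \cite{sellke}, the divergence theorem then gives
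\begin{equation}
|\bar x_{k+1}-\bar x_k|\le\frac1{|Q|}\int_{\partial Q}(W_{k+1}-W_k)\,dS.
\label{move}
\end{equation}

The possible first points of a chain form a set of diameter $\Delta\le2\pi+2C_0r$, and a chain ends within $s\le1$ of its first point. Hence $W_k-W_j\le3s+3(s+\Delta)\le C$ throughout the stage. The sum of (\ref{move}) over the stage telescopes, and $|\partial Q|/|Q|=4$, so this sum is at most $C$.

Every $\bar x_k$ has $\theta\in[-1,2\pi+1]$ and $|v(\bar x_k,z_k)|\le C_0r$. So the step from $\bar x_{j-1}$ to $\bar x_j$, which opens the stage, also has length at most $C$.

On the path from $\bar x_{k-1}$ to $\bar x_k$ we have $a=z_k-\E^{\I\theta}y$ and $|y|\le Cr$. Consequently $|\dot a|\le|\dot y|+Cr|\dot\theta|$, and the total change of $y$ is at most $C|\bar x_k-\bar x_{k-1}|$. The path therefore has length at most $C|\bar x_k-\bar x_{k-1}|$. Thus the pair travels at most $C$ per stage, at speed at most $C/\tau$.

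$\bullet$ \textit{Step 4:} number of stages

Let consecutive stages begin at $j$ and $j'$, with $j'\tau\le T$. Take any motion with $\|e\|\le r$ on $[0,T]$, and sample it at $j\tau,\dots,j'\tau$. Shift its angle by a multiple of $2\pi$ so that $\theta_j\in[0,2\pi]$. The samples are not a chain, so their length exceeds $s$. Hence this motion travels at least $s/C$ during $[j\tau,j'\tau]$.

These intervals have disjoint interiors, so at most $1+CJ^*(T)/s$ stages begin by time $T$. Step 3 and $s=\kappa/\Gamma$ finish the proof. \qed

\subsection{A lower bound under arbitrarily slow drift}

\noindent\textbf{Theorem 2.} Let $e$ satisfy Assumption 1 and have order $m$. There are $r_0,C>0$ such that, for all $0<\delta\le r\le r_0$ and all $\varepsilon>0$, a deterministic controller that achieves the ratio $R$ with slack $\delta$ has
\begin{equation*}
R\ge\Gamma/C.
\end{equation*}
This remains true with any finite preview. If $m<\infty$, no such controller achieves a finite ratio with slack $0$.

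\noindent\textbf{Proof.} Let $(y_0,\rho,\gamma_0)$ describe a largest horizontal disc in $\Omega$, and put $\rho'=\rho+4C_0^3\delta$. By (\ref{balls}), $r/C_0\le\rho\le C_0r$. Place the origin of the plane at $z(0)$.

$\bullet$ \textit{Step 1:} every placement has a weak direction

We claim that for each placement there is a target position $z'$ with $|z'|=\rho'$ and $\|e\|>r+3\delta$. Otherwise, by (\ref{dist}), a horizontal circle of radius $\rho'$ lies within $3C_0\delta$ of $\Omega$. By (\ref{balls}) and convexity, the disc that it bounds lies in $(1+3C_0^2\delta/r)\Omega$. The maximality of $\rho$ then gives
\begin{equation*}
\rho'\le(1+3C_0^2\delta/r)\rho\le\rho+3C_0^3\delta,
\end{equation*}
which is a contradiction.

$\bullet$ \textit{Step 2:} the target path and the controller's travel

The path consists of rounds of equal duration. Round $l$ begins at a time $t_l$ with the target at the origin, where it rests for $T_p+1$ time units. The path is thereby fixed beyond $t_l+T_p$, so the controller's placement at $t_l$ is determined. Let $z'_l=\rho'\E^{\I\alpha_l}$ be a point given by Step 1 for this placement. The target moves radially to $z'_l$ and back at speed $\varepsilon$, which ends the round. This defines one infinite path satisfying (\ref{drift}).

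By (\ref{goal}), $\|e\|\le r+2\delta$ in all but finitely many rounds. Consider such a round, and evaluate the error of the moving pair against the fixed point $z'_l$. Its norm exceeds $r+3\delta$ at $t_l$ and is at most $r+2\delta$ when the target reaches $z'_l$. While the norm is below $r_1$, it is a Lipschitz function of the vehicle positions. So the pair travels at least $\delta/C$ in this round. If $T_L$ is the end of round $L$, then
\begin{equation}
J(T_L)\ge(L-L_0)\,\delta/C
\label{online}
\end{equation}
for some $L_0$ independent of $L$.

$\bullet$ \textit{Step 3:} the travel of a clairvoyant pair

For each $\theta\in[0,2\pi)$, consider a pair whose home placement is $(\theta,-\E^{\I\theta}y_0,\gamma_0)$. From there it meets the margin $r$ whenever $|z|\le\rho$. In round $l$, put $\psi=\alpha_l-\theta$. If
\begin{equation}
(y_0+\rho'\E^{\I\psi},\gamma_0)\in\Omega,
\label{free}
\end{equation}
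the pair stays at home, and by convexity it meets the margin for the whole round. Otherwise it translates with the target while $|z|>\rho$. It then also meets the margin, returns home, and travels $4(\rho'-\rho)\le C\delta$.

If (\ref{free}) fails, then $F>0$ at that point, and Lemma 1(a) gives $F(y_0+\rho\E^{\I\psi},\gamma_0,r)\ge-Cr\delta$. For $m<\infty$, Lemma 1(c) shows that this happens for a fraction at most
\begin{equation*}
\min\big\{1,\,C\sqrt{\delta/r^m}\big\}\le C/\Gamma
\end{equation*}
of the angles $\theta$. For $m=\infty$ the bound $C/\Gamma$ is trivial. Averaged over $\theta$, the travel in $L$ rounds is thus at most $CL\delta/\Gamma$. Some $\theta$ does at least as well as the average, so
\begin{equation}
J^*(T_L)\le CL\delta/\Gamma.
\label{offline}
\end{equation}

$\bullet$ \textit{Step 4:} Inserting (\ref{online}) and (\ref{offline}) into (\ref{goal}) and letting $L\to\infty$ gives $R\ge\Gamma/C$. A controller that achieves $R$ with slack $0$ also achieves it with every positive slack. For $m<\infty$ this is impossible, since $\Gamma\to\infty$ as $\delta\to0$. \qed

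\noindent\textbf{Remark 3.} The target in this proof stays within $Cr$ of its starting point. It need not observe the vehicles, since its path can be fixed once the controller is given. No limit is placed on the controller's speed, memory or regularity.

\section{Results and Discussions}

We now evaluate the two theorems for specific errors. The notation $\Theta$ hides factors that depend only on the error function, which includes the desired formation.

\subsection{Errors in elliptic coordinates}

\noindent\textbf{Corollary 1.} For the error (\ref{elliptic}) and each non-collinear desired formation, there is $r_0>0$ such that, for $0<\delta\le r\le r_0$,
\begin{equation*}
R^*(r,\delta)=
\begin{cases}
\Theta\big(1+\sqrt{r^3/\delta}\big),&\zeta^*\ne\pm\I\sqrt2,\\[2pt]
\Theta\big(1+\sqrt{r^4/\delta}\big),&\zeta^*=\pm\I\sqrt2.
\end{cases}
\end{equation*}
In both cases $R^*(r,0)=\infty$.

\noindent\textbf{Proof.} By (\ref{zeta}), the error is conformal, and $g$ is a branch of $\operatorname{arccosh}\zeta$ minus a constant. From $g''/g'=-\zeta/(\zeta^2-1)$ we obtain the Schwarzian derivative
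\begin{equation*}
S=\Big(\frac{g''}{g'}\Big)'-\frac12\Big(\frac{g''}{g'}\Big)^2=\frac{\zeta^2+2}{2(\zeta^2-1)^2}.
\end{equation*}
The coefficient of $w^3$ in $(1-\lambda w)g(w)$ is $g_3-g_2^2/g_1=g_1S(\zeta^*)/6$. If it vanishes, the coefficient of $w^4$ is $g_1S'(\zeta^*)/24$, because M\"obius maps have zero Schwarzian. The only zeros of $S$ are $\pm\I\sqrt2$, and they are simple. So $m=4$ at these points and $m=3$ elsewhere. Theorems 1 and 2 give the claim. \qed

The exceptional formations are the isosceles triangles with $\sinh\xi^*=\sqrt2$, that is, $\xi^*\approx1.146$. The simulations of \cite{chang} happen to use the nearby isosceles formation with $\xi^*=1.2$.

The proportional controller of \cite{chang} achieves no finite ratio for any gains and any $\delta\le r\le r_0$. Its inputs satisfy $|u_1+u_2|=2\kappa_\xi|\xi-\xi^*|$ and
\begin{equation*}
|u_2-u_1|^2=4\kappa_\eta^2(\eta-\eta^*)^2+4\kappa_c^2(c-c^*)^2,
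\end{equation*}
so near the formation $|u_1|+|u_2|$ is at least a constant times $\|e\|$. Let the target run forever around a circle so small that the initial placement meets the margin. Then $J^*=0$. A finite ratio would make $J$ bounded, so the vehicles would converge. Their limit has zero error for at most one point of the circle. Hence $\int^\infty\|e\|\,dt$ diverges, which contradicts the boundedness of $J$.

\subsection{Other errors and larger teams}

Consider the distance error $e=(2c-2c^*,d_1-d_1^*,d_2-d_2^*)^T$, defined on the desired side of the baseline. Let $n_1,n_2$ be the unit vectors from the vehicles to the target in the desired formation. Then $E^TE=(c^*)^2(n_1n_1^T+n_2n_2^T)$, with eigenvalues $(c^*)^2(1\pm n_1^Tn_2)$. So $m=1$ unless the angle at the target is a right angle, and in that generic case
\begin{equation*}
R^*(r,\delta)=\Theta\big(\sqrt{r/\delta}\big),\qquad0<\delta\le r\le r_0.
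\end{equation*}

This measures one benefit of elliptic coordinates. To keep the ratio bounded as $r\to0$, the relative slack $\delta/r$ must stay bounded below for these distance errors, whereas a relative slack of order $r^2$ suffices for (\ref{elliptic}). Among conformal errors, the ratio stays bounded as $\delta\to0$ at fixed small $r$ exactly when $g$ is a M\"obius map, such as $g(w)=w$.

\noindent\textbf{Remark 4.} The case $m=1$ extends to $N$ vehicles in the plane, with $J$ summing the travel of all of them. Append to $\gamma$ the deviations of the other $N-2$ vehicles from their desired positions in the frame $(o,\theta)$. Let $e(\zeta,\gamma)\in\mathbb R^{2N-1}$ satisfy Assumption 1, with $E^TE$ not a multiple of the identity. The proofs for $m=1$ do not use that $\gamma$ is a scalar. The only change is that $Q\subset\mathbb R^{2N}$ and $|\partial Q|/|Q|=2N$. Hence $R^*(r,\delta)=\Theta(\sqrt{r/\delta})$ in the same range, and $N$ affects only the constants.

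\section{Concluding Remarks}

For non-collinear formations and small margins, the guarantee of \cite{chang} can be strengthened to one on travel distance for every target path, with a ratio whose optimal order we have found. For deterministic controllers this ratio is finite only if the margin is enlarged. The controller that attains the order stores the samples of a stage and solves nonconvex optimization problems, and we make no claim about its computational cost. Our results do not cover randomized controllers, formations in three dimensions, or the dependence of the constants on the formation.

\section{Appendix}

We write $O_j$ for a smooth function of $(v,r)$ that vanishes to order $j$ at the origin. On $|v|\le Cr$, its derivatives of order $l\le j$ are $O(r^{j-l})$.

\noindent\textbf{Proof A} (Lemma 1, parts (a) and (b)). For $m=1$, take $\omega=1$. For a conformal error, take $\omega=c^2|1-\lambda w|^2/D$. In the latter case $\|e\|^2-r^2=|g|^2-\sigma$, and completing the square with (\ref{nu}) gives
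\begin{equation*}
|g_1w|^2-\sigma|1-\lambda w|^2=D|w-\nu|^2-\sigma|g_1|^2/D.
\end{equation*}
Since $y=c(w-\nu)$, we obtain
\begin{equation}
F=|y|^2+P(\gamma,r)+H(v,r),
\label{normal}
\end{equation}
where
\begin{equation*}
P=-\frac{c^2\sigma|g_1|^2}{D^2},\quad
H=\frac{c^2}{D}\big(|(1-\lambda w)g|^2-|g_1w|^2\big).
\end{equation*}
Here $P=O_2$, and $\partial_\gamma^2P\ge1/C$ near the origin because $e_1'(c^*)\ne0$. If $m=\infty$, then $H=0$. Otherwise (\ref{order}) and $w=y/c^*+O_2$ give
\begin{equation}
H=\re(\beta'y^m\bar y)+O_{m+2},\qquad\beta'\ne0.
\label{H}
\end{equation}

In all cases, Assumption 1 and $\nu=O_2$ imply
\begin{equation}
F=V(v)-\omega(0,0)r^2+O_3
\label{quadratic}
\end{equation}
for a positive definite quadratic form $V$. So the Hessian of $F$ in $v$ is uniformly positive definite near the origin. Together with (\ref{balls}), this proves (a).

For (b), let $x$ move along a straight line in the cylinder, and put $b=|\dot x_\perp|$. Then
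\begin{equation*}
\dot y=-\I\dot\theta y-\E^{-\I\theta}\dot a,\qquad
\ddot y=-\dot\theta^2y+2\I\dot\theta\,\E^{-\I\theta}\dot a.
\end{equation*}
Hence $\big||\dot v|-b\big|\le Cr|\dot\theta|$ and $|\ddot v|\le Cr\dot\theta^2+2b|\dot\theta|$. For $m=1$, (\ref{quadratic}) and Young's inequality give, for some $\mu>0$,
\begin{equation*}
\ddot F\ge|\dot v|^2/C-Cr|\ddot v|\ge2\mu b^2-Cr^2\dot\theta^2.
\end{equation*}
For a conformal error, $|y|^2=|z-a|^2$, so the first two terms of (\ref{normal}) contribute at least $b^2/C$ to $\ddot F$. The third term satisfies
\begin{equation*}
|\ddot H|\le Cr^{m-1}|\dot v|^2+Cr^m|\ddot v|\le Cr^{m-1}(b^2+r^2\dot\theta^2).
\end{equation*}
For small $r_0$ we therefore have $\ddot F\ge2\mu b^2-Cr^{m+1}\dot\theta^2$ in every case, which is (b). \qed

\noindent\textbf{Proof B} (Lemma 1, part (c)). Define
\begin{equation*}
\phi_r(\psi)=r^{-(m+1)}F(y_0+\rho\E^{\I\psi},\gamma_0,r)\le0.
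\end{equation*}
We must show that $\{\phi_r\ge-h\}$ has measure at most $C\sqrt h$. If this failed, there would be a sequence of margins $r\to0$, with largest discs, along which the best constant tends to infinity. It thus suffices to find, in any sequence $r\to0$, a subsequence along which the constant is bounded. By (\ref{balls}), we may assume that $(y_0,\rho,\gamma_0)/r$ converges, with $\lim\rho/r>0$.

First, the zeros of $\phi_r$ are not contained in any open half circle. At a zero, $\nabla_yF$ is a positive multiple of $\E^{\I\psi}$, because the tangential derivative vanishes and $F$ is strictly convex. If all zeros satisfied $\cos(\psi-\psi')>0$, a small shift of $y_0$ in the direction $-\E^{\I\psi'}$ would make $F$ negative on the whole circle. The disc could then be enlarged. In particular, zeros exist and $\max\phi_r=0$.

Second, along a subsequence, $\phi_r$ converges in $C^2$ to
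\begin{equation}
\phi=K+A\cos(\psi-\psi_1)+B\cos(n\psi-\psi_2),
\label{limit}
\end{equation}
where $A\ge0$, $B>0$ and $n=\max\{2,m-1\}$. For $m=1$ this follows from (\ref{quadratic}), and $B>0$ because $V(y,0)$ is not a multiple of $|y|^2$.

For $m\ge3$, write $P=P(\gamma_0,r)$ and use $|H|\le Cr^{m+1}$ in (\ref{normal}). Since the disc lies in $\Omega$,
\begin{equation*}
(|y_0|+\rho)^2\le-P+Cr^{m+1}.
\end{equation*}
Every $y$ with $|y|^2\le-P-Cr^{m+1}$ has $(y,\gamma_0)\in\Omega$, so maximality gives $\rho^2\ge-P-Cr^{m+1}$. Subtracting, $\rho|y_0|\le Cr^{m+1}$, and hence $y_0/r\to0$. On the circle, $|y|^2+P$ is a constant plus a first harmonic of amplitude $2\rho|y_0|\le Cr^{m+1}$. By (\ref{H}), $r^{-(m+1)}H$ converges there in $C^2$ to a nonzero harmonic of frequency $m-1$. The constant term of $\phi_r$ is bounded because $\max\phi_r=0$. This proves (\ref{limit}).

Third, $A=0$. By the first observation and uniform convergence, the maximum points of $\phi$ do not lie in an open half circle. Suppose $A>0$. A shift by $2\pi/n$ preserves the last term of (\ref{limit}), so every maximum point is within $\pi/n$ of $\psi_1$. This forces $n=2$, with maxima at both $\psi_1+\pi/2$ and $\psi_1-\pi/2$. But the values of $\phi'$ at these two points differ by $2A$, a contradiction.

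Thus $\phi=B(\cos(n\psi-\psi_2)-1)$. Far along the subsequence, $\phi_r''\le-B/2$ on the $n$ arcs where the cosine is at least $1/2$, and $\phi_r\le-B/4$ elsewhere. For $h<B/4$, the set $\{\phi_r\ge-h\}$ therefore consists of at most $n$ intervals. At the midpoint of such an interval of length $L$, concavity gives
\begin{equation*}
0\ge\phi_r\ge-h+BL^2/16.
\end{equation*}
So the set has measure at most $4n\sqrt{h/B}$. For $h\ge B/4$, its measure is at most $2\pi\le4\pi\sqrt{h/B}$. \qed

\end{document}
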